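# Simulating Infinite-Data Langevin Dynamics from a Finite Sample via Data-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Negrea, Haghifam, Dziugaite, Khisti, and Roy (2019) bound the generalization error of Langevin algorithms in terms of the incoherence of the per-example gradients. We show that incoherence governs a much stronger property. We give a polynomial-time variant of Langevin dynamics that reuses $n$ examples and whose *entire trajectory* has the law of Langevin dynamics on the *population risk*, up to total variation $\delta$. Let $V$ bound the squared incoherence that one example accumulates during training, and let $\Lambda$ bound the top eigenvalue of the corresponding covariance. It suffices that $n\ge(1+\epsilon)\Lambda$ and $n\gtrsim\epsilon^{-2}(1+\sqrt V)\log^2(n/\delta)$. The guarantee is dimension-free and needs no convexity, smoothness, mixing, or small step size. Lower bounds for arbitrary algorithms show that the first condition is sharp, including its constant, and that the second is sharp up to logarithms.

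## 1 Introduction

Noisy gradient methods such as stochastic gradient Langevin dynamics (SGLD) [1] are meant to minimize a population risk, but they only see a sample, which they revisit many times. Raginsky, Rakhlin, and Telgarsky [2] control the resulting error through mixing. Pensia, Jog, and Loh [3] avoid mixing by applying the mutual information bounds of [4, 5] one step at a time.

Negrea et al. [6] sharpen the stepwise analysis with a data-dependent prior, in which one part of the sample forecasts the gradients of the rest. Only the forecast residual, or *incoherence*, enters their bounds. Write $\eta_t$ for the step size, $\beta_t$ for the inverse temperature, and $\hat\Sigma_t$ for the empirical gradient covariance. Their full-batch bound has order $n^{-1}(\sum_t\beta_t\eta_t\operatorname{tr}\hat\Sigma_t)^{1/2}$. Later work refines the prior [7] or removes the dependence on training time [8].

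These results bound the gap between training and test loss. They leave open the question behind that gap: *when is a finite sample as good as the population?* We study a strong form of this question. We ask for an algorithm whose iterates cannot be told apart, by any test, from those of Langevin dynamics run with exact population gradients. The test may know the data distribution. Every probabilistic statement about the infinite-data dynamics then transfers to the finite-data algorithm, whether it concerns the risk, the features learned, or the basin selected.

Existing tools give only partial answers. Let $\Gamma$ be the covariance of the suitably scaled sequence of gradients of one example. Even when gradients do not depend on the iterate, the chain rule bounds the KL divergence between the empirical and population dynamics only by $\operatorname{tr}\Gamma/(2n)$. This requires $n\gg\operatorname{tr}\Gamma$, the square of the sample size at which the bound of [6] becomes informative. That argument compares the two laws for a fixed sample, as does perfect generalization [9]. We instead average over the sample, as one does for mean generalization error or sample amplification [10], and arrange for the errors to cancel.

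Adaptive data analysis [11] studies a related problem. There, $\tilde O(\sqrt k/\alpha^2)$ examples suffice to answer $k$ adaptive queries with error $\alpha$ [12, 13], and $\Omega(\sqrt k/\alpha)$ are necessary [14]. See [15, 16] for recent work on this gap, and [17] for bounds that adapt to the query matrix. Those results control the size of the errors. We prescribe their joint law, under a spectral condition that no such guarantee can avoid.

Our construction uses several earlier ideas. The gradient forecast and the comparison with a run that omits one example come from [6]. Reducing the injected noise to offset gradient variance appears in [18, 19], where minibatches are drawn afresh and the target is the empirical posterior. Our motivating identity is the Poisson estimator from exact simulation of diffusions [20]. Approximating a signed kernel by a Markov kernel is the method of [21], and splitting Gaussian noise underlies data fission [22]. Our matrix concentration argument is in the style of Stein's method [23]. What is new is a weighting that cancels the sampling error to all orders, together with a sequential implementation that remains valid when the same examples are reused adaptively.

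### 1.1 Contributions

- We simulate population Langevin dynamics from $(1+\epsilon)\Lambda+\tilde O(\epsilon^{-2}(1+\sqrt V))$ examples (Theorem 2.3). The quantity $\gamma=(1+\sqrt V)/n$ is a worst-case-over-examples analogue of the bound in [6]. When $n\ge2\Lambda$, our total variation error is at most $ne^{-c/\sqrt\gamma}$.
- We prove matching lower bounds (Theorem 2.4). The sample complexity is $\tilde\Theta(\Lambda+\sqrt V)$, and it is $(1+o(1))\Lambda$ when the first term dominates. The lower bounds use a single step, so adaptivity costs at most logarithmic factors.
- We derive a minibatch version, a mechanism that answers adaptive queries with independent Gaussian errors, and a mean estimator with a Gaussian law in dimension nearly linear in $n$ (Section 3).
- We show that the algorithm has to be modified, since ordinary Langevin dynamics can require $n\gtrsim\sqrt{\Lambda V}$ (Section 4).

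### 1.2 Preliminaries

Let $\mathcal D$ be an unknown distribution on $\mathcal Z$, and let $S=(Z_1,\dots,Z_n)\sim\mathcal D^n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\phi_M$ for the density of $\mathcal N(0,M)$, and $\mathbb P[Y]$ for the law of $Y$.

Given a differentiable surrogate loss $\tilde\ell$ on $\mathcal Z\times\mathbb R^d$, **population Langevin dynamics** is
$$W^*_t=W^*_{t-1}-\eta_t\,\mathbb E_{Z\sim\mathcal D}\nabla\tilde\ell(Z,W^*_{t-1})+\sqrt{2\eta_t/\beta_t}\,\zeta_t,\qquad t=1,\dots,T,\tag{1}$$
where the $\zeta_t$ are independent standard Gaussians. The initialization is independent of the data, and we condition on it.

We work in a slightly more general setting. A sequence of functions of a path $y=(y_1,\dots,y_T)\in\mathbb R^{dT}$ is *predictable* if its $t$-th term depends only on $y_{<t}$. A **gradient field** is a sequence of measurable maps $g_t(y_{<t},z)\in\mathbb R^d$ that are integrable in $z$. We stack them into $g(y,z)\in\mathbb R^{dT}$ and put $\bar g(y)=\mathbb E\,g(y,Z)$. The **population law** $P^*$ is the law of the process
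$$Y_t=\bar g_t(Y_{<t})+\zeta_t.$$
Its density is $\phi_I(y-\bar g(y))$. The dynamics (1) is the case
$$Y_t=\sqrt{\beta_t/(2\eta_t)}\,(W_t-W_{t-1}),\qquad g_t=-\sqrt{\beta_t\eta_t/2}\;\nabla\tilde\ell(z,W_{t-1}).\tag{2}$$

**Definition 1.1.** The **incoherence** of $z$ along $y$ is $\xi(y,z)=g(y,z)-\bar g(y)$. Its covariance is $\Gamma(y)=\mathbb E\,\xi(y,Z)\xi(y,Z)^\top$. A path $y$ is **$(\Lambda,V)$-regular** if $\|\Gamma(y)\|\le\Lambda$ and $\|\xi(y,z)\|^2\le V$ for $\mathcal D$-almost every $z$.

In case (2), let $\Sigma_t$ be the population gradient covariance at $W_{t-1}$. Then
$$\operatorname{tr}\Gamma=\tfrac12\sum_t\beta_t\eta_t\operatorname{tr}\Sigma_t,\qquad\|\Gamma\|\le\tfrac12\sum_t\beta_t\eta_t\|\Sigma_t\|.\tag{3}$$

## 2 Methods

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and put
$$L=\log(n/\delta),\qquad\kappa=\epsilon/30.$$
Throughout, $C$ is a sufficiently large universal constant. In constructing the algorithm we assume $n\ge C\epsilon^{-2}L^2$. In particular, $L\ge1$ and $\kappa n\ge1$.

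### 2.1 Weights that Act Linearly

We begin with an informal motivation. In an ordinary gradient step, an example that contributes a vector $a$ translates the output density. It therefore acts by the operator $e^{-a\cdot\nabla}$. This is nonlinear in $a$, so averaging over the example does not replace $a$ by its mean $\bar a$. If each example acted by $1-a\cdot\nabla$, a Poisson$(\lambda)$ number of examples would act on average by
$$\mathbb E\prod_j(1-a_j\cdot\nabla)=e^{-\lambda\bar a\cdot\nabla},$$
which is exactly the population step.

The operator $1-a\cdot\nabla$ does not preserve positivity. It nearly does once the example borrows Gaussian noise of variance $v$ along $a$, because $\phi_v-\phi_v'=(1+\omega/v)\phi_v$ is negative only far in the tail. The total borrowed must fit inside the noise that the algorithm injects. To keep this total small, we let most examples borrow variance $1$, and leave a rare few to cancel the higher-order terms.

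Set
$$u=\frac{\kappa}{100L},\qquad v=\frac{25L}{u^2},\qquad p=4u^3,\qquad\mathcal I=[-uv,uv],\qquad\tau=5e^{-8L}.$$
Note that $pv=\kappa$. Define the following functions of $\omega\in\mathbb R$:
$$f_0=\phi_v,\qquad f_1=\phi_{v-1}(\cdot-1),\qquad f_*=(1+\omega/v)\,\phi_v.$$

**Lemma 2.1 (Correcting weights).** The function $(f_*-(1-p)f_1)\mathbf 1_{\mathcal I}$ is nonnegative. Let $f_2$ be its normalization to a probability density. Then

1. $\|(1-p)f_1+pf_2-f_*\|_1\le2\tau$;
2. $f_1\le(1+\kappa)f_0$ on $\mathcal I$, and $\int_{\mathcal I^c}f_1\le\tau$;
3. $f_2\le2f_0$.

A **mark** is a random pair $(v_j,\omega_j)$. With probability $1-p$ it equals $(1,1)$. With probability $p$ it has $v_j=v$ and $\omega_j\sim f_2$.

### 2.2 Data-Dependent Noise for Sequential Algorithms

We would like example $j$ to contribute $\omega_ja_j$ to the drift and to remove $v_ja_ja_j^\top$ from the noise covariance. Here $a_j\in\mathbb R^{dT}$ is its whole sequence of residuals, which depends on future iterates. The following sampler achieves this online.

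**Algorithm 1.** Let $m=\lceil\kappa n\rceil$ and $\lambda=(1-3\kappa)n$. Use $S_J=(Z_1,\dots,Z_m)$ to form the forecast and the residuals
$$\hat g(y)=\frac1m\sum_{i\le m}g(y,Z_i),\qquad a(y,z)=\frac{g(y,z)-\hat g(y)}{\lambda}.$$
Draw $N\sim\mathrm{Poisson}(\lambda)$, and abort if $N>n-m$. Draw independent marks $(v_j,\omega_j)_{j\le N}$. Set $M_0=\operatorname{diag}(1/v_j)$ and $r_0=(\omega_j/v_j)_{j\le N}$. For $t=1,\dots,T$:

1. Let $A_t\in\mathbb R^{d\times N}$ have columns $a_t(Y_{<t},Z_{m+j})$.
2. Set $M_t=M_{t-1}-A_t^\top A_t$. Abort unless $M_t\succ0$.
3. Draw $U_t\sim\mathcal N\big(A_tM_{t-1}^{-1}r_{t-1},\ I-A_tM_{t-1}^{-1}A_t^\top\big)$.
4. Output $Y_t=\hat g_t(Y_{<t})+U_t$, and set $r_t=r_{t-1}-A_t^\top U_t$.

After an abort, the remaining outputs are zero.

This is Langevin dynamics with example weights $M_{t-1}^{-1}r_{t-1}$ and reduced noise. A step takes at most $n$ gradient evaluations and $O(n^2d+n^3)$ arithmetic operations. The algorithm does not need to know $\Lambda$, $V$, or $T$.

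**Proposition 2.2 (Density of the trajectory).** Fix $N$, numbers $v_j>0$ and $\omega_j\in\mathbb R$, and predictable vectors $\mu(y),a_1(y),\dots,a_N(y)$. Run steps 1–4 with columns $a_j$ and with $\mu$ in place of $\hat g$. Let $K(y)=\sum_jv_ja_j(y)a_j(y)^\top$. On the event of no abort, the output has density
$$\mathbf 1\{K(y)\prec I\}\ \phi_{I-K(y)}\Big(y-\mu(y)-\sum_j\omega_ja_j(y)\Big).\tag{4}$$
In particular, the integral of (4) over $y$ is at most one.

Formula (4) lets us compute at each fixed path as though the gradients were not adaptive.

### 2.3 The Sample Complexity of Simulation

**Theorem 2.3 (Simulation of the population law).** Suppose that
$$n\ge(1+\epsilon)\Lambda\qquad\text{and}\qquad n\ge C\epsilon^{-2}(1+\sqrt V)\log^2(n/\delta).\tag{5}$$
Then for every gradient field and every $\mathcal D$, the output of Algorithm 1 satisfies
$$\mathrm{TV}(\mathbb P[Y],P^*)\le\delta+P^*\{y\text{ is not }(\Lambda,V)\text{-regular}\}.$$

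Regularity is required only along the population process. Nothing is assumed about the trajectory of the algorithm itself. The proofs of Lemma 2.1, Proposition 2.2, and Theorem 2.3 are in Appendix B.

We say that a randomized algorithm **$\delta$-simulates** $\mathcal D$ if, given $S\sim\mathcal D^n$, its output law is within total variation $\delta$ of $P^*$. The algorithm may know $g$ and may use unlimited computation.

**Theorem 2.4 (Lower bounds).** Let $T=1$.

1. Let $g$ and $\mathcal D$ be arbitrary, subject to $\|\Gamma\|=\Lambda$ and $\|\xi\|^2\le V<\Lambda^2$ almost surely. Let $e$ be a unit top eigenvector of $\Gamma$, and let $d\mathcal D_\pm=(1\pm\langle e,\xi\rangle/\Lambda)\,d\mathcal D$. Any algorithm that $\delta$-simulates both $\mathcal D_+$ and $\mathcal D_-$ has
$$n\ge(1-10\sqrt\delta)(1-V/\Lambda^2)\,\Lambda.$$
2. Let $1\le\Lambda\le d$ and $V=\Lambda d$. There are a gradient field in dimension $d$ and a family of distributions, under each of which every path is $(\Lambda,V)$-regular, such that any algorithm that $\frac16$-simulates all of them has
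$$n\ge\frac{\sqrt V}{2+2\sqrt{2\log(200d)}}.$$

The proof is in Appendix C. Let $n^*(\Lambda,V,\delta)$ be the least $n$ such that, for every gradient field, some algorithm $\delta$-simulates every distribution under which all paths are $(\Lambda,V)$-regular.

**Corollary 2.5.** For $\Lambda\ge2$, $V\ge4\Lambda$, and $\delta\le1/400$, we have $n^*=\tilde\Theta(\Lambda+\sqrt V)$, where $\tilde\Theta$ hides powers of $\log(V/\delta)$. If moreover $\Lambda\to\infty$, $\delta\to0$, and $\sqrt V\log^2(\Lambda/\delta)=o(\Lambda)$, then
$$n^*=(1+o(1))\,\Lambda.$$

*Proof.* For the upper bounds, use Theorem 2.3 with $\epsilon=1$ and with $\epsilon\to0$ slowly, respectively. For the lower bounds, apply Theorem 2.4(1) to $g(z)=\sqrt\Lambda\,z$ with $z$ a uniform sign. Paths are $(\Lambda,4\Lambda)$-regular under both $\mathcal D_\pm$, so $n^*\ge(1-10\sqrt\delta)(\Lambda-1)$. Then apply Theorem 2.4(2) with eigenvalue bound $1$ and $d=\lfloor V\rfloor$. ∎

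## 3 Guarantees for Specific Algorithms

### 3.1 Langevin Dynamics

Let $W_{0:T}$ be obtained from the output of Algorithm 1 through (2). The next result is immediate from Theorem 2.3.

**Theorem 3.1.** Assume (5), and suppose that the population dynamics is $(\Lambda,V)$-regular with probability at least $1-\delta'$. Then
$$\mathrm{TV}\big(\mathbb P[W_{0:T}],\mathbb P[W^*_{0:T}]\big)\le\delta+\delta'.$$
In particular, the risk $R_{\mathcal D}$ of any $[0,1]$-valued loss satisfies $|\mathbb ER_{\mathcal D}(W_T)-\mathbb ER_{\mathcal D}(W_T^*)|\le\delta+\delta'$.

### 3.2 Stochastic Gradient Langevin Dynamics

Divide the $T$ steps into epochs of length $k$, where $k$ divides $T$. In each epoch, assign each example independently to one uniformly random step. The mean batch size is then $b=n/k$. Run Algorithm 1 on the field
$$g_t'=k\,\mathbf 1\{\text{the example is assigned to step }t\}\,g_t.$$
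Each step now evaluates gradients only on its own batch.

**Theorem 3.2.** Let $\beta_t=\beta$ and $\eta_t=\eta$. Suppose that $\|\nabla\tilde\ell\|\le G$ and that $\|\mathbb E\,\nabla\tilde\ell(Z,w)\nabla\tilde\ell(Z,w)^\top\|\le\nu$ for all $w$. If
$$n\ge(1+\epsilon)\frac{\beta\eta\nu(T+k)}2\qquad\text{and}\qquad\frac1n+G\sqrt{\frac{2\beta\eta T}{bn}}\le\frac{\epsilon^2}{C\log^2(n/\delta)},$$
then the minibatch trajectory is within total variation $\delta$ of the population dynamics (1).

*Proof.* Regard an example together with its assignments as one data point. These points are i.i.d., and $g'$ has mean $\bar g$. Since $\|g'\|^2\le kT\beta\eta G^2/2$, we may take $V=2kT\beta\eta G^2$.

Given $z$, the covariance of $g'$ is block diagonal over epochs. Each block is dominated by its second moment, which is $\operatorname{diag}_t(k\,g_tg_t^\top)$. By the law of total variance and (3), we may take $\Lambda=\beta\eta\nu(T+k)/2$. Now apply Theorem 2.3. ∎

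The term $\sqrt{\beta\eta T/(bn)}$ in the second condition is the SGLD generalization rate of [6].

### 3.3 Adaptive Queries and Mean Estimation

**Corollary 3.3 (Independent Gaussian errors).** Suppose that an analyst chooses queries $q_1,\dots,q_k:\mathcal Z\to[0,1]$, each after seeing the earlier answers. Suppose that, for every sequence of answers, the $k\times k$ covariance matrix of these queries under $\mathcal D$ has norm at most $\nu$. If
$$n\ge(1+\epsilon)\nu/\sigma^2\qquad\text{and}\qquad n\ge C\epsilon^{-2}(1+\sqrt k/\sigma)\log^2(n/\delta),$$
then the queries can be answered so that the vector of errors, measured against the population means, is within total variation $\delta$ of $\mathcal N(0,\sigma^2I_k)$.

*Proof.* Condition on the analyst's randomness, take $g_t=q_t/\sigma$, and answer $\sigma Y_t$. ∎

Ordinary Gaussian confidence intervals and tests are then jointly valid up to $\delta$, with no adjustment for adaptivity.

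**Corollary 3.4 (A Gaussian mean estimator).** Let $Z\in\mathbb R^d$ have unknown mean $\mu$ and unknown covariance $\preceq I$. Suppose that $\|Z-\mu\|^2\le Bd$ for some $B\ge1$. If $n\ge4C^2\epsilon^{-4}Bd\log^4(n/\delta)$, then there is an estimator whose law is within total variation $\delta$ of $\mathcal N(\mu,\frac{1+\epsilon}nI)$.

*Proof.* Take $T=1$, $g(z)=\sqrt{n/(1+\epsilon)}\,z$, and $V=nBd$. ∎

For comparison, Gaussian approximation of the normalized sample mean in Wasserstein distance can require $n\gg d^2$ for such data [24]. By Theorem 2.4(2), no estimator satisfies Corollary 3.4 with $\delta\le1/6$ and $2\le n=o(d/\log d)$.

## 4 Comparison with the Unmodified Algorithm

Let $T=1$ and $g(z)=\sqrt\Lambda\,z$, with $z$ uniform on $\{\pm1\}^d$, so that $V=\Lambda d$. Ordinary Langevin dynamics outputs $Y=\frac1n\sum_ig(Z_i)+\zeta$. For $n\ge\Lambda$, the statistic $\|Y\|^2$ has mean $d(1+\Lambda/n)$ and variance at most $12d$. Under $P^*$ it has mean $d$ and variance $2d$. Chebyshev's inequality, applied at the midpoint of the two means, gives
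$$\mathrm{TV}(\mathbb P[Y],P^*)\ge1-56\,n^2/(\Lambda V).\tag{6}$$

**An example.** Consider training the first layer of a network of any width. The loss is $\tilde\ell((x,c),w)=\psi(wx,c)$, where $c$ is a label and $\psi$ is differentiable, $1$-Lipschitz, and possibly nonconvex. Let $x\in\mathbb R^r$ satisfy $\|x\|\le1$ and $\mathbb Exx^\top\preceq(\nu/r)I$. Put $\mathcal T=\frac12\sum_t\beta_t\eta_t$.

For a matrix $U$ of unit Frobenius norm, $\langle U,\nabla\tilde\ell\rangle^2\le\|Ux\|^2$. Hence $\|\Sigma_t\|\le\nu/r$, and every path is $(\nu\mathcal T/r,\,4\mathcal T)$-regular. Take $\nu=O(1)$, a constant $\beta\asymp r$, and $\sum_t\eta_t\asymp r$. Then:

- Algorithm 1 needs only $n=O(r\log^2(r/\delta))$ examples.
- The chain-rule bound can require $n\gg r^2$.
- By (6), the last iterate of the unmodified algorithm can be at distance $1-o(1)$ whenever $r\ll n\ll r^{3/2}$, even for linear $\psi$.

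**Scope.** Our guarantee concerns the law averaged over $S$. The iterates still depend on the sample, and the training loss may still be optimistic. The parameter $V$ bounds the incoherence of every example, whereas [6] uses its mean square. Remark C.1 shows that this difference is necessary. We have not optimized constants, and we report no experiments.

## A Common Facts

Let $\mathcal X$ consist of a Poisson$(s)$ number of i.i.d. points. Let $x$ be one more independent point, and write $\mathcal X+x$ for the enlarged collection. For bounded $F$ and nonnegative $F'$,
$$\frac d{ds}\mathbb EF(\mathcal X)=\mathbb E[F(\mathcal X+x)-F(\mathcal X)],\tag{7}$$
$$\mathbb E\sum_{x'\in\mathcal X}F'(x',\mathcal X)=s\,\mathbb EF'(x,\mathcal X+x).\tag{8}$$
Both follow by expanding in the number of points. The second is Mecke's formula.

We use two standard tail bounds. If $N\sim\mathrm{Poisson}(\lambda)$, then $\mathbb P(N\ge\lambda+t)\le e^{-t^2/(2(\lambda+t))}$. If $\Delta$ is the average of $m$ independent centered vectors of squared norm at most $V$, then $\mathbb E\|\Delta\|\le\sqrt{V/m}$, and the bounded differences inequality gives
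$$\mathbb P\big(\|\Delta\|>(1+t)\sqrt{V/m}\big)\le e^{-t^2/2}.\tag{9}$$

**Lemma A.1.** Let $K$ be symmetric, let $\theta>0$, and suppose that $\theta\|w\|^2\le\kappa<1$. Then
$$w^\top e^{\theta(K+ww^\top)}w\le(1-\kappa)^{-1}\,w^\top e^{\theta K}w.$$

*Proof.* Assume $w\ne0$. Put $f(t)=w^\top e^{tK}w$ and $F(t)=w^\top e^{t(K+ww^\top)}w$. Duhamel's formula gives
$$F(\theta)=f(\theta)+\int_0^\theta f(\theta-t)F(t)\,dt.$$
In particular, $f(\theta)\le F(\theta)$. By the spectral theorem and Jensen's inequality, $f(t)/\|w\|^2\le(f(\theta)/\|w\|^2)^{t/\theta}$ for $0\le t\le\theta$, and likewise for $F$. The integrand is therefore at most $\|w\|^2F(\theta)$. Hence $F(\theta)\le f(\theta)+\kappa F(\theta)$. ∎

## B Proofs of Results

### B.1 Proof of Lemma 2.1

Put $x=\omega/v$, so that $|x|\le u\le1/100$ on $\mathcal I$. Expanding the Gaussian densities gives
$$\log\frac{f_1}{f_*}=\Big[x-\frac{x^2}2-\log(1+x)\Big]+\frac{x-x^2/2}{v-1}+\frac12\Big[\log\Big(1+\frac1{v-1}\Big)-\frac1{v-1}\Big].$$
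Since $v-1\ge24/u^2$, the three terms are at most $u^3/2$, $u^3/20$, and $u^4$ in absolute value. Thus $|f_1/f_*-1|\le u^3$ on $\mathcal I$. In particular, $f_1\le(1+u^3)(1+u)f_0\le(1+\kappa)f_0$ there.

The endpoints of $\mathcal I$ are $\pm5\sqrt{Lv}$. Gaussian tail bounds give $\int_{\mathcal I^c}f_1\le2e^{-8L}$ and $\int_{\mathcal I^c}|f_*|\le3e^{-8L}$. This completes claim 2.

Let $\tilde f=(f_*-(1-p)f_1)/p$. Then $\int\tilde f=1$ and $\int_{\mathcal I^c}|\tilde f|\le\tau/p$. On $\mathcal I$ we have $|\tilde f/f_*-1|\le u^3/p=1/4$, so $0\le\tilde f\le1.3f_0$ there. The normalizing constant $\int_{\mathcal I}\tilde f$ is within $\tau/p$ of one. Therefore $\|f_2-\tilde f\|_1\le2\tau/p$, which is claim 1.

Finally, $\tau\le5n^{-8}$ and $n\ge C\epsilon^{-2}L^2$ imply $\tau/p\le1/10$. Hence $f_2\le1.3f_0/0.9\le2f_0$. ∎

### B.2 Proof of Proposition 2.2

Fix $y$, and let $A\in\mathbb R^{dT\times N}$ have columns $a_j(y)$. The matrices $M_t$ decrease to $M_T=M_0-A^\top A$. By Schur complements, the algorithm avoids an abort along $y$ exactly when $K=AM_0^{-1}A^\top\prec I$. Assume this holds.

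Treating $A$ as a constant, introduce a centered Gaussian pair $(U,R)$ with covariance
$$\begin{pmatrix}I&A\\A^\top&M_0\end{pmatrix}.$$
Let $R_{t-1}=R-\sum_{i<t}A_i^\top U_i$. The pair $(U_t,R_{t-1})$ is independent of $U_{<t}$ and has covariance
$$\begin{pmatrix}I&A_t\\A_t^\top&M_{t-1}\end{pmatrix}.$$
So along $y$, the density used in step 3 is the conditional density of $U_t$ given $U_{<t}$ and $R=r_0$.

The product of these densities over $t$ is the conditional density of $U$ given $R=r_0$, evaluated at $y-\mu(y)$. That conditional law is $\mathcal N(AM_0^{-1}r_0,I-K)$. Since $M_0^{-1}r_0=(\omega_j)_j$, this is (4). ∎

### B.3 Proof of Theorem 2.3

We replace the population drift by examples gradually, and show that the density of the trajectory hardly changes.

**Step 1: The forecast.** Since $m\le2\kappa n$, we have $n-m\ge\lambda+\kappa n$. Thus $\mathbb P(N>n-m)\le e^{-\kappa^2n/2}\le\delta/3$. At a cost of $\delta/3$, we may assume an unlimited supply of examples. The marked examples then form a Poisson sample, independent of $S_J$.

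Put $\theta=8L/\kappa$ and $\rho=\kappa/\theta<\kappa$. Given $S_J$, let $\mathcal G$ be the set of paths $y$ such that
$$v\|a(y,Z)\|^2\le\rho\ \text{ a.s.},\qquad\lambda\,\big\|\mathbb E_Z\,a(y,Z)a(y,Z)^\top\big\|\le1-7\kappa.\tag{10}$$

Fix a regular path $y$ and let $\Delta=\hat g(y)-\bar g(y)$, so that $a=(\xi-\Delta)/\lambda$. Almost surely, $\|a\|\le2\sqrt V/\lambda$. Since $v/\rho=2\cdot10^6L^4/\kappa^4$, the first condition in (10) follows from (5).

By (9) and (5), with probability at least $1-e^{-2L}\ge1-\delta/3$ we have $\|\Delta\|^2\le9VL/m\le\kappa n$. Also $\Lambda\le n/(1+\epsilon)\le(1-15\kappa)n$. On this event,
$$\lambda\|\mathbb E_Zaa^\top\|\le\frac{\Lambda+\|\Delta\|^2}\lambda\le\frac{1-14\kappa}{1-3\kappa}\le1-7\kappa.$$
The law $P^*$ does not depend on $S_J$, so Fubini's theorem gives
$$\mathbb E\,P^*(\mathcal G^c)\le P^*\{\text{not regular}\}+\delta/3.\tag{11}$$
From now on we fix $S_J$ and suppress the argument $y$.

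**Step 2: Interpolation.** For a finite collection $\mathcal X=\{(z_j,v_j,\omega_j)\}$, write $a_j=a(z_j)$ and define
$$K_{\mathcal X}=\sum_jv_ja_ja_j^\top,\qquad\chi_{\mathcal X}=\mathbf 1\{\|K_{\mathcal X}\|\le1-\kappa\},\qquad q_{\mathcal X}(e)=\chi_{\mathcal X}\,\phi_{I-K_{\mathcal X}}\Big(e-\sum_j\omega_ja_j\Big).$$
Let $\bar a=\mathbb E_Za(Z)$. For $s\in[0,\lambda]$, let $\mathcal X$ be a Poisson$(s)$ sample of marked examples, and set
$$e_s=y-\hat g-(\lambda-s)\bar a,\qquad h_s(y)=\mathbb E\,q_{\mathcal X}(e_s).$$
Since $\hat g+\lambda\bar a=\bar g$, the function $h_0$ is the density of $P^*$. By Proposition 2.2, the conditional law of the output dominates $h_\lambda(y)\,dy$. Hence
$$\mathrm{TV}(\mathbb P[Y\mid S_J],P^*)\le P^*(\mathcal G^c)+\int_0^\lambda\!\!\int_{\mathcal G}|\partial_sh_s|\,dy\,ds.\tag{12}$$

The cutoff ensures that $I-K_{\mathcal X}\succeq\kappa I$. So $q_{\mathcal X}$ and its first two derivatives in $e$ are bounded uniformly in $\mathcal X$, and we may differentiate under the expectation. Let $x=(z,v_x,\omega_x)$ be an independent marked example, and put $a=a(z)$. By (7),
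$$\partial_sh_s=\mathbb E\big[q_{\mathcal X+x}-(q_{\mathcal X}-a\cdot\nabla q_{\mathcal X})\big].\tag{13}$$
Here and below, the gradient is taken in $e$, and all functions are evaluated at $e_s$.

**Step 3: Adding one example.** Fix $s$ and abbreviate $K=K_{\mathcal X}$. For a function $F$ of $(y,\mathcal X,z)$, write $\langle F\rangle=\int_{\mathcal G}\mathbb EF\,dy$. For $f\in L^1(\mathbb R)$, define
$$H[f]=\chi_{\mathcal X}\int\phi_{I-K-vaa^\top}\Big(e_s-\sum_j\omega_ja_j-\omega a\Big)f(\omega)\,d\omega.$$
For $y\in\mathcal G$ and almost every $z$, this covariance is positive definite whenever $\chi_{\mathcal X}=1$, because $\rho<\kappa$.

For fixed $(\mathcal X,z,\omega)$, the Gaussian factor has the form (4), with the predictable drift $\hat g+(\lambda-s)\bar a$. The same is true of $q_{\mathcal X}$. Proposition 2.2 and Fubini's theorem therefore give
$$\langle|H[f]|\rangle\le\|f\|_1,\qquad\langle q_{\mathcal X}\rangle\le1,\qquad\langle|\mathcal X|\,q_{\mathcal X}\rangle\le s\le n.\tag{14}$$

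Gaussian convolution shows that $H[f_0]=q_{\mathcal X}$. Since $f_*=f_0-f_0'$, integration by parts in $\omega$ gives
$$H[f_*]=q_{\mathcal X}-a\cdot\nabla q_{\mathcal X}.$$
Let $\chi_1$ and $\chi_2$ be the indicators of $\|K+aa^\top\|\le1-\kappa$ and $\|K+vaa^\top\|\le1-\kappa$, respectively. Gaussian convolution also shows that $\chi_1H[f_1]$ equals $q_{\mathcal X+x}$ when the mark is $(1,1)$. Averaging over the mark,
$$\mathbb E_{\rm mark}\,q_{\mathcal X+x}=(1-p)\chi_1H[f_1]+p\chi_2H[f_2].\tag{15}$$

Both indicators equal one outside the event $\mathcal B=\{\|K\|>1-\kappa-\rho\}$. By Lemma 2.1,
$$\big|\mathbb E_{\rm mark}\,q_{\mathcal X+x}-H[f_*]\big|\le\big|H[(1-p)f_1+pf_2-f_*]\big|+2\cdot\mathbf 1_{\mathcal B}\,q_{\mathcal X}+H[f_1\mathbf 1_{\mathcal I^c}].$$
Together with (13) and (14), this yields
$$\int_{\mathcal G}|\partial_sh_s|\,dy\le3\tau+2\langle\mathbf 1_{\mathcal B}\,q_{\mathcal X}\rangle.\tag{16}$$

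**Step 4: The noise is rarely exhausted.** Under the weight $q_{\mathcal X}$, the examples depend on each other and on the path, so the matrix Chernoff bound does not apply. We use (8) instead:
$$\langle q_{\mathcal X}\operatorname{tr}(Ke^{\theta K})\rangle=s\,\big\langle\mathbb E_{\rm mark}\big[q_{\mathcal X+x}\,v_x\,a^\top e^{\theta(K+v_xaa^\top)}a\big]\big\rangle.$$
We have $\theta v_x\|a\|^2\le\kappa$. By Lemma A.1 and the two cases in (15), the right side is at most
$$\frac s{1-\kappa}\big\langle H[f_1+pvf_2]\;a^\top e^{\theta K}a\big\rangle.$$
Lemma 2.1 and $pv=\kappa$ give $f_1+pvf_2\le(1+3\kappa)f_0+f_1\mathbf 1_{\mathcal I^c}$. Moreover, $\|a\|\le1$, so $a^\top e^{\theta K}a\le e^{\theta(1-\kappa)}$ when $\chi_{\mathcal X}=1$. Since $q_{\mathcal X}$ and $K$ do not depend on $z$,
$$\langle q_{\mathcal X}\operatorname{tr}(Ke^{\theta K})\rangle\le\langle q_{\mathcal X}\operatorname{tr}(\bar Ke^{\theta K})\rangle+2n\tau e^{\theta(1-\kappa)},\qquad\bar K=\frac{s(1+3\kappa)}{1-\kappa}\,\mathbb E_Zaa^\top.$$

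Put $c=1-3\kappa$. By (10), $\bar K\preceq cI$ and $\operatorname{tr}\bar K\le2n$. As $e^{\theta K}-I\succeq0$,
$$\operatorname{tr}(\bar Ke^{\theta K})\le2n+c\operatorname{tr}(e^{\theta K}-I).$$
All the terms are integrable by (14). Setting $\Psi(t)=(t-c)e^{\theta t}+c$ and rearranging,
$$\langle q_{\mathcal X}\operatorname{tr}\Psi(K)\rangle\le2n+2n\tau e^{\theta(1-\kappa)}.$$

We now bound $\operatorname{tr}\Psi(K)$ from below. We have $\Psi(0)=0$ and $\Psi\ge-e^{\theta c}$ on $[0,\infty)$. The matrix $K$ has at most $|\mathcal X|$ nonzero eigenvalues. On $\mathcal B$, one of them exceeds $1-\kappa-\rho\ge c+\kappa$. Therefore
$$\operatorname{tr}\Psi(K)\ge\kappa e^{\theta(1-\kappa-\rho)}\mathbf 1_{\mathcal B}-|\mathcal X|e^{\theta c}.$$
Combining the last two displays with (14),
$$\langle\mathbf 1_{\mathcal B}\,q_{\mathcal X}\rangle\le\frac n\kappa\big(3e^{-\theta\kappa}+2\tau e^{\theta\rho}\big)\le\frac{18n}\kappa e^{-8L}.\tag{17}$$

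**Step 5: Conclusion.** By (16) and (17), the double integral in (12) is at most
$$51n^2e^{-8L}/\kappa\le51n^3(\delta/n)^8\le\delta/3.$$
Average (12) over $S_J$, apply (11), and add the $\delta/3$ from the start of Step 1. ∎

## C Proofs of the Lower Bounds

*Proof of Theorem 2.4(1).* Let $h=\langle e,\xi\rangle/\Lambda$ and $r=V/\Lambda^2$. Then $\mathbb Eh=0$, $\mathbb Eh^2=1/\Lambda$, and $h^2\le r<1$. In particular, $\mathcal D_\pm$ are probability distributions. Their population laws are $\mathcal N(\bar g\pm e,I)$, which have Hellinger affinity $\exp(-1/2)$.

By Jensen's inequality, the affinity of $\mathcal D_+^n$ and $\mathcal D_-^n$ satisfies
$$\big(\mathbb E\sqrt{1-h^2}\big)^n\ge\exp\Big(\frac n2\,\mathbb E\log(1-h^2)\Big)\ge\exp\Big(-\frac n{2\Lambda(1-r)}\Big).$$
Applying an algorithm cannot decrease affinity. Moving one law by $\delta$ in total variation changes affinity by at most $\sqrt{2\delta}$. Thus
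$$\exp\Big(-\frac n{2\Lambda(1-r)}\Big)\le\exp(-1/2)+2\sqrt{2\delta}\le\exp\big(-1/2+5\sqrt\delta\big).$$
Taking logarithms proves the claim. ∎

*Proof of Theorem 2.4(2).* The argument is a one-step version of fingerprinting [14]. Let $\mathcal Z=[d]\times\{\pm1\}$ and $g(j,\sigma)=\sqrt V\sigma e_j$, where $e_j$ is the $j$-th coordinate vector. For $s\in\{\pm1\}^d$, let $\mathcal D_s$ be uniform on the points $(j,s_j)$. Then
$$\bar g=\sqrt{\Lambda/d}\;s,\qquad\mathbb Egg^\top=\Lambda I,\qquad\|\xi\|^2=V-\Lambda.$$
So every path is $(\Lambda,V)$-regular.

Put $B=1+\sqrt{2\log(200d)}$ and
$$E_s=\{y:\ \|y\|_\infty\le B,\ \langle s,y\rangle\ge\sqrt V/2\}.$$
Under the population law, $\langle s,Y\rangle\sim\mathcal N(\sqrt V,d)$, and each coordinate of $Y$ has mean at most one in absolute value. Hence $P^*(E_s)\ge0.69-0.01=0.68$.

Now draw $s$ uniformly, and suppose that $nB<\sqrt V/2$. On $E_s$, the sum of $s_jY_j$ over the coordinates absent from the sample must be positive. Given the sample and the output, those signs are independent and uniform. So the output lies in $E_s$ with probability at most $1/2$. For some $s$, the total variation error is therefore at least $0.18>1/6$. ∎

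**Remark C.1 (Why does $V$ bound every example?).** Let $\Lambda\ge1$. In the last construction, let an example be a signed coordinate with probability $1/\Lambda$, in which case $g=\Lambda\sqrt d\,s_je_j$. Otherwise let $g=0$. Then $\bar g=s/\sqrt d$, $\|\Gamma\|\le\Lambda$, and $\operatorname{tr}\Gamma\le\Lambda d$.

By Markov's inequality, with probability at least $0.99$ the sample reveals at most $100n/\Lambda$ signs. If $100nB/\Lambda<\sqrt d/2$, the same test with threshold $\sqrt d/2$ gives error at least $0.17>1/6$. Hence $\frac16$-simulation requires
$$n\gtrsim\Lambda\sqrt{d/\log(200d)}\ge\sqrt{\Lambda\operatorname{tr}\Gamma/\log(200d)}.$$
So no algorithm satisfies Theorem 2.3 with $\operatorname{tr}\Gamma$ in place of $V$.
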